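# ESTIMATING THE FINITE-DIFFERENCE INFORMATION OF A STATIONARY IMAGE THROUGH A NONINVERTIBLE BLUR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient constraints in image restoration call for attributes of the original image, whereas the data show only a blurred version of it. We prove that such attributes can be estimated from one degraded image, even if the blur erases all frequencies outside an arbitrarily small band. The image is a stationary random field with values in $[0,1]$, the noise is white and Gaussian with known variance, and the blur is a known convolution whose kernel has nonzero sum and mild decay. For a $K$-dependent field observed on $n$ pixels, Gaussian-smoothed patch statistics of the original image are estimable at the rate $n^{-1/2+o(1)}$. The minimax error for its anisotropic total variation per pixel lies asymptotically between $K/(K+2)$ and $1$ times $2\beta\log\log n/\log n$, where $\beta$ is Bernstein's constant, whatever the blur and the noise level. For fields with mixing rate $\alpha$, a single restoration rule asymptotically attains the Bayes error if $\sum_d d^{-2}\log\alpha(d)=-\infty$. This condition is necessary whenever the transfer function vanishes on an open set.

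## 1. INTRODUCTION

Let $X=(X_s)_{s\in\mathbb Z^2}$ be a stationary random image with values in $[0,1]$ and unknown law $P$. We observe

$$Y=LX+U,\qquad (LX)_t=\sum_s h_{t-s}X_s, \tag{1}$$

on a window $W=\{1,\dots,N\}^2$ of $n=N^2$ pixels, where $U$ is white Gaussian noise. Set theoretic methods look for the restored image in an intersection of convex sets, many of which bound an attribute of the finite differences

$$(D_1x)_s=x_{s+(1,0)}-x_s,\qquad (D_2x)_s=x_{s+(0,1)}-x_s.$$

The main example is total variation [6]. In its anisotropic form, its mean value per pixel is

$$\tau(P)=\mathsf E|(D_1X)_0|+\mathsf E|(D_2X)_0|. \tag{2}$$

Such quantities are rarely known beforehand. Combettes and Pesquet [5] proposed to extract gradient information from the data by Stein's identity. Their analysis assumes that $LX$ is stationary and $K$-dependent, and they remark that weaker mixing conditions would suffice. Their constraints bear on correlations between the gradient of the *blurred* image $LX$ and functions of the data. They leave open the question that motivates them: can the attributes of $X$ itself be estimated, and how well?

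A negative answer would be natural when $L$ erases high frequencies. Translation invariance does not identify a signal model observed through a noninvertible convolution [16], and invariance under rotations does not help against a band-limiting blur [14]. The remedy in [14] is to assume scale invariance. We show that weak spatial dependence suffices. For every known blur and noise level allowed by Assumption 1 below, we prove the following.

- On the class of $K$-dependent fields, the law of a fixed patch of $X$ can be estimated at the rate $n^{-1/2+o(1)}$ after Gaussian smoothing. Its Lipschitz attributes can be estimated at the rate $\log\log n/\log n$ (Theorem 7).
- On the same class, the minimax error for $\tau$ is asymptotically between $K/(K+2)$ and $1$ times $2\beta\log\log n/\log n$. The constant $2\beta$ is the best one valid for all $K$, and it is attained without knowing $K$ (Theorem 8).
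- On classes of mixing fields, we find the exact condition on the mixing rate under which, for every such blur, one can restore the image asymptotically as well as if $P$ were known. Exponential mixing satisfies it (Theorem 10).

The closest quantitative results involve no blur. Cai and Low [4], building on [12], found the rate $\log\log n/\log n$ and Bernstein's constant for the $\ell^1$ norm of bounded normal means. Wu and Yang [18] obtained this rate for a bounded mixing distribution. We borrow their use of polynomial approximation, moment matching, and Hermite expansions. Restoration without knowledge of the source law has been studied for memoryless channels [15, 17]. Higher-order statistics have been used to gain resolution for independent emitters [7] and for randomly shifted copies of one signal [1].

The main new tool is an exact identity which expresses the cumulants of a sharp patch, of all large orders, through a *fixed* finite family of low-pass filters. Its cancellation mechanism is that of the Darmois–Skitovich and Kotlarski theorems [9, 11]. The independent components that this mechanism requires are created here by the zeros of band-limited filters.

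The results are asymptotic, and the image size at which they take effect depends on the blur. Our estimators are minimum distance estimators, and we make no claim about their computational cost.

Section 2 establishes the identity and a stability estimate. Section 3 derives the rates, and Section 4 treats mixing fields and restoration.

## 2. CONSTRAINTS BASED ON LOW-FREQUENCY INFORMATION

We write $|s|$ for the maximum norm, $\langle f,x\rangle=\sum_sf_sx_s$ (without conjugation), $\widehat f(\omega)=\sum_sf_se^{-\mathrm i\omega\cdot s}$, and $\operatorname{sinc}u=(\sin u)/u$. The *spectrum* of $f$ is the support of $\widehat f$ in $[-\pi,\pi]^2$. Joint cumulants are denoted by $\kappa$, and the $k$th cumulant of one variable by $\kappa_k$. In Sections 2 and 3, the constants $C$ may change from line to line, but they do not depend on $N$, on the law of the image, or on the radius $R$.

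The following is assumed in all statements.

**Assumption 1**

i) *The kernel $h$ is real and known, $\sum_s(|h_s|+|s|^2h_s^2)<+\infty$, and $\sum_sh_s\ne0$.*

ii) *The field $U$ is i.i.d. centered Gaussian with known variance $\sigma^2>0$, and it is independent of $X$.*

iii) *The field $X$ is stationary and takes its values in $[0,1]$.*

Item i) covers motion, defocus, Gaussian, and Airy blurs, as well as kernels with arbitrarily small spectrum. For an integer $K\ge1$, let $\mathcal P_K$ be the set of laws as in iii) that are $K$-dependent, meaning that the restrictions of $X$ to two sets at distance greater than $K$ are independent. For complex $f\in\ell^1(\mathbb Z^2)$, set

$$\Phi_P(f)=\mathsf E\,e^{\langle f,X\rangle},\qquad\text{so that}\qquad|\Phi_P(f)|\le e^{\|f\|_1}.$$

For $0<\varrho\le1$, let $\mathcal B_\varrho$ be the space of complex filters $f$ with spectrum in $[-\varrho,\varrho]^2$ and $\sum_s(|f_s|+|s|^2|f_s|^2)<+\infty$. Fix $\rho\in\,]0,1]$ such that $\widehat h$ has no zero in $[-\rho,\rho]^2$.

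For $f\in\mathcal B_\rho$, define $w$ by $\widehat w(\omega)=\widehat f(\omega)/\widehat h(-\omega)$ on this square and $\widehat w=0$ elsewhere. The local form of Wiener's lemma gives $w\in\ell^1$, and the quotient rule gives $\widehat w\in H^1$. Thus $w\in\mathcal B_\rho$, the map $f\mapsto w$ is linear, $L^*w=f$, and

$$\Phi_P(f)=\mathsf E\exp\big(\langle w,Y\rangle-\sigma^2\langle w,w\rangle/2\big). \tag{3}$$

The law of $Y$ therefore determines $\Phi_P$ on $\mathcal B_\rho$. We want $\Phi_P$ on the space $\mathbb C^\Lambda$ of filters supported in a patch $\Lambda=\{0,\dots,m-1\}^2$. This space meets $\mathcal B_\rho$ only at $0$.

**Lemma 2** *Let $A\subset\mathbb Z$ be a union of $p$ residue classes modulo $M$, where $\pi(p+1)\le\varrho M$ and $\varrho\le1$, and let $\lambda\in A$. There is a sequence $\phi_{A,\lambda}(j)=O(j^{-2})$ with spectrum in $[-\varrho,\varrho]$ which equals $1$ at $\lambda$ and vanishes on $A\setminus\{\lambda\}$.*

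*Proof.* With $\mu$ running over representatives of the $p-1$ classes that do not contain $\lambda$, take

$$\phi_{A,\lambda}(j)=\operatorname{sinc}^2\Big(\frac{\pi(j-\lambda)}M\Big)\prod_\mu\frac{\sin(\pi(j-\mu)/M)}{\sin(\pi(\lambda-\mu)/M)}.$$

The first factor has spectrum $[-2\pi/M,2\pi/M]$, and each sine widens it by at most $\pi/M$ on either side. ∎

One such filter vanishes only on a small fraction of the pixels. However, finitely many of them can vanish on a common grid of thin strips, and share between them the task of vanishing on the cells of this grid. The strips make the cells independent, so that all cells but one can be cancelled.

**Proposition 3** *Let $K,m\ge1$ and $r=\lceil2\pi/\rho\rceil$. There are linear maps $T_1,\dots,T_r\colon\mathbb C^\Lambda\to\mathcal B_\rho$ such that, with $T_I=r^{-1}\sum_{j\in I}T_j$, every $P\in\mathcal P_K$ satisfies*

$$\prod_{I\subset\{1,\dots,r\}}\Phi_P\Big(\frac{|I|}ra\Big)^{(-1)^{r-|I|}}=\prod_{I\subset\{1,\dots,r\}}\Phi_P(T_Ia)^{(-1)^{r-|I|}} \tag{4}$$

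*as an identity between meromorphic functions of $a\in\mathbb C^\Lambda$.*

*Proof.* Set $\ell=(r+1)K+m+1$ and $M=m+r\ell+(r+1)K$. Partition $\{0,\dots,M-1\}$ into the interval $J_0=\{0,\dots,m-1\}$, intervals $J_1,\dots,J_r$ of $\ell$ integers each, and $r+1$ gaps of $K$ integers, one after each $J_j$. Let $J^*$ be the union of the gaps. For $1\le j\le r$, the set

$$A_j=(J^*\cup J_0\cup J_j)+M\mathbb Z$$

consists of $2\ell-1$ residue classes, and $2\pi\ell\le\rho r\ell\le\rho M$. By Lemma 2, the formula

$$(T_ja)_s=\sum_{\lambda\in\Lambda}a_\lambda\,\phi_{A_j,\lambda_1}(s_1)\,\phi_{A_j,\lambda_2}(s_2)$$

defines an element of $\mathcal B_\rho$. It equals $a$ on $\Lambda$, and it vanishes at every site that has a coordinate in $A_j\setminus J_0$.

Call a *cell* any product of two intervals of the form $J_i+Mu$, with $0\le i\le r$ and $u\in\mathbb Z$. Distinct cells are at distance greater than $K$, and all the $T_ja$ vanish outside the cells. Every cell other than $\Lambda$ has a side contained in $A_j\setminus J_0$ for some $j\ge1$. Let $\Omega_j$ be the union of the cells for which $j$ is the least such index. Then $T_ja=0$ on $\Omega_j$.

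The restrictions of $X$ to $\Lambda,\Omega_1,\dots,\Omega_r$ are mutually independent. Hence

$$\Phi_P(T_Ia)=\Phi_P\Big(\frac{|I|}ra\Big)\prod_{j=1}^r\Phi_P(1_{\Omega_j}T_Ia).$$

The $j$th factor of the last product is unchanged when $j$ is added to or removed from $I$. It therefore cancels in the alternating product (4). ∎

Taking logarithms in (4) near $a=0$ gives

$$\gamma_k\,\kappa_k(\langle a,X\rangle)=\sum_I(-1)^{r-|I|}\kappa_k(\langle T_Ia,X\rangle),\qquad\gamma_k=\sum_I(-1)^{r-|I|}\Big(\frac{|I|}r\Big)^k. \tag{5}$$

By inclusion–exclusion, $\gamma_k$ is the probability that $k$ independent uniform draws from $\{1,\dots,r\}$ produce every value. Thus $\gamma_k\ge r!/r^r$ for all $k\ge r$. The finitely many orders $k<r$ are recovered from stationarity.

**Lemma 4** *For every $k\ge1$ there is a filter $f^1\in\mathcal B_\rho$ such that, for all $f^2,\dots,f^k\in\mathcal B_{\rho/k}$ and every law $P$ as in Assumption 1,*

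$$\kappa(\langle f^1,X\rangle,\dots,\langle f^k,X\rangle)=\sum_{d_2,\dots,d_k\in\mathbb Z^2}\kappa(X_0,X_{d_2},\dots,X_{d_k})\prod_{j=2}^kf^j_{d_j}. \tag{6}$$

*Proof.* Choose $\widehat{f^1}$ smooth, supported in $[-\rho,\rho]^2$, and equal to $1$ on $(1-1/k)[-\rho,\rho]^2$. For $k=1$, both sides equal $\mathsf EX_0$. For $k\ge2$, by multilinearity and stationarity, the left side is the absolutely convergent sum

$$\sum_{d_2,\dots,d_k}\kappa(X_0,X_{d_2},\dots,X_{d_k})\sum_sf^1_s\prod_{j\ge2}f^j_{s+d_j}.$$

As a function of $s$, the product has its spectrum in the smaller square. By Parseval's identity, the inner sum is the value of that product at $s=0$. ∎

If $\max_j|d_j|=D>0$, the sites $0,d_2,\dots,d_k$ can be split into two groups at distance at least $D/k$. For $P\in\mathcal P_K$, the corresponding cumulant thus vanishes when $D>kK$. Apply Lemma 2 in each coordinate, with $A=\{-kK,\dots,kK\}+M\mathbb Z$ and $M$ large. This gives filters in $\mathcal B_{\rho/k}$ which agree on $\{|s|\le kK\}$ with the indicator of any prescribed site of that box. We conclude from (6):

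(∗) For each $k$, there is a finite subset of $\mathcal B_\rho$ such that every joint cumulant of $k$ pixels either vanishes throughout $\mathcal P_K$, or coincides throughout $\mathcal P_K$ with a joint cumulant of $k$ variables $\langle f,X\rangle$ with $f$ in that subset.

We now make the inversion stable on large balls, where $\Phi_P$ may have zeros. For a space $F$ of filters, write

$$\|\Psi\|_{F,R}=\sup\{|\Psi(f)|\mid f\in F,\ \|f\|_1\le R\}.$$

**Theorem 5** *Let $K,m\ge1$. There are a finite-dimensional space $F\subset\mathcal B_\rho$ and a constant $C_0\ge1$ such that, for all $P,Q\in\mathcal P_K$ and $R\ge1$,*

$$\|\Phi_P-\Phi_Q\|_{\mathbb C^\Lambda,R}\le e^{C_0R}\,\|\Phi_P-\Phi_Q\|_{F,C_0R}. \tag{7}$$

*Proof.* Let $F$ be spanned by the ranges of the $T_j$ and by the filters in (∗) for $k<r$. Choose $b\ge1$ such that $\|T_Ia\|_1\le b\|a\|_1$ for all $I$ and $a$. For an entire function $g$, write $|g|_t=\max_{|z|\le t}|g(z)|$. Fix $a\in\mathbb C^\Lambda$ with $\|a\|_1\le1$, and set

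$$\varphi(z)=\Phi_P(za),\quad\tilde\varphi(z)=\Phi_Q(za),\quad\delta(t)=|\varphi-\tilde\varphi|_t,\quad\eta=\|\Phi_P-\Phi_Q\|_{F,2bR}.$$

It suffices to show that $\delta(R)\le e^{CR}\eta$, with $C$ independent of $a$.

*Step 1: a small disc.* If $\|f\|_1\le1/4$, then $\Phi_P(f)$ and $\Phi_Q(f)$ are within $1/2$ of $1$. On this ball of $F$, their principal logarithms are holomorphic and differ by at most $2\eta$. Combine Cauchy's inequalities with (5) for $k\ge r$, and with (∗) for $k<r$. It follows that the $k$th Taylor coefficient of $\log\varphi-\log\tilde\varphi$ has modulus at most $C(4b)^k\eta$, with $C$ independent of $k$. Hence

$$\delta(t_0)\le C\eta,\qquad t_0=1/(8b). \tag{8}$$

*Step 2: division.* We use a classical estimate. If $g$ and $G$ are entire, $G(0)=1$, and $0<\theta<1$, then

$$|g|_{\theta t}\le|gG|_t\;|G|_t^{(1+\theta)/(1-\theta)}. \tag{9}$$

Indeed, for $|z|\le\theta t$, the value $\log|g(z)|$ is at most the Poisson integral of $\log|gG|-\log|G|$ over the circle of radius $t$. The Poisson kernel is at most $(1+\theta)/(1-\theta)$. By Jensen's formula, the circular mean of $\log^-|G|$ is at most that of $\log^+|G|$, which is at most $\log|G|_t$.

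*Step 3: enlarging the disc.* In (4), replace $a$ by $za$ and clear denominators. This gives $\varphi G=H$, where $G$ and $H$ are products of at most $2^r$ factors. Each factor is either $\varphi(jz/r)$ with $j<r$, or $\Phi_P(zT_Ia)$. In particular, $G(0)=1$. Likewise $\tilde\varphi\tilde G=\tilde H$, and so

$$(\varphi-\tilde\varphi)G=H-\tilde H+\tilde\varphi(\tilde G-G).$$

Let $\theta=\sqrt{1-1/r}\ge1/2$ and $0<t\le R$. On the disc $|z|\le t/\theta$, every factor is bounded by $e^{2bt}$ and differs from its counterpart for $Q$ by at most $\delta(\theta t)+\eta$. Applying (9) at radius $t/\theta$ yields

$$\delta(t)+\eta\le Ce^{Ct}\big(\delta(\theta t)+\eta\big).$$

Use this inequality at $t=R,\theta R,\theta^2R,\dots$ until the radius falls below $t_0$. There are $O(1+\log R)$ steps, and the radii sum to at most $R/(1-\theta)$. Together with (8), this gives $\delta(R)\le e^{CR}\eta$. ∎

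## 3. ASYMPTOTIC ANALYSIS

By Theorem 5, recovering the missing frequencies costs a factor $e^{CR}$ and a constant dilation of the radius. We now show that removing the noise costs a factor $e^{CR^2}$. At the radius we need, both factors are $n^{o(1)}$.

Fix $K$ and $m$, let $F$ be as in Theorem 5, and let $N\ge4$. Set $B=\{s\mid|s|\le N/4\}$ and $W'=\{t\mid t+B\subset W\}$, so that $|B|\ge n/16$ and $|W'|\ge n/4$. For $f\in F$ and $w$ as in (3), define

$$v=1_B\Big(w+\frac1{|B|}\sum_{s\notin B}w_s\Big),\qquad\widehat\Phi(f)=\frac1{|W'|}\sum_{t\in W'}\exp\Big(\sum_sv_sY_{t+s}-\frac{\sigma^2}2\langle v,v\rangle\Big).$$

The function $\widehat\Phi$ is entire on $F$ and involves only observed pixels.

**Lemma 6** *For all $P\in\mathcal P_K$ and $R\ge1$, we have $\mathsf E\|\widehat\Phi-\Phi_P\|_{F,R}^2\le e^{CR^2}/n$.*

*Proof.* Fix $f\in F$ with $\|f\|_1\le R$, and put $g=L^*v$. Since $F$ is finite-dimensional and $w\in\mathcal B_\rho$,

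$$\|v\|_1+\|g\|_1\le CR,\qquad\|g-f\|_2\le\|h\|_1\|v-w\|_2\le CR/N.$$

The summand of index $t$ in $\widehat\Phi(f)$ equals $\xi_t\zeta_t$, where $\xi_t=\exp(\sum_sg_sX_{t+s})$ and $\zeta_t$ is a function of $U$ with mean $1$. Thus $\mathsf E\widehat\Phi(f)=\Phi_P(g)$.

The filter $v-w$ has zero sum, and hence so does $g-f$. The variable $\langle g-f,X\rangle$ is therefore centered, with variance at most $(2K+1)^2\|g-f\|_2^2$. This bounds the squared bias $|\Phi_P(g)-\Phi_P(f)|^2$ by $e^{CR}/n$.

For the variance, set $c_t=\sigma^2\sum_sv_s\overline{v_{s-t}}$. Then

$$\mathsf{Cov}(\xi_0\zeta_0,\xi_t\zeta_t)=\mathsf{Cov}(\xi_0,\xi_t)+\mathsf E(\xi_0\overline{\xi_t})(e^{c_t}-1).$$

Since $\sum_t|c_t|\le\sigma^2\|v\|_1^2$, the moduli of the last terms sum to at most $e^{CR^2}$. Now expand $\xi_0$ and $\xi_t$ into monomials. The covariance of $X_{s_1}\cdots X_{s_k}$ and $X_{t+s'_1}\cdots X_{t+s'_l}$ has modulus at most $1$, and it is nonzero for at most $kl(2K+1)^2$ values of $t$. Consequently,

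$$\sum_t|\mathsf{Cov}(\xi_0,\xi_t)|\le(2K+1)^2\|g\|_1^2e^{2\|g\|_1}.$$

This proves $\mathsf E|\widehat\Phi(f)-\Phi_P(f)|^2\le e^{CR^2}/n$.

Finally, fix a basis of $F$. The ball $\|f\|_1\le R$ lies in a polydisc of radius $CR$. Cauchy's formula bounds the supremum of $|\widehat\Phi-\Phi_P|$ on that polydisc by $2^{\dim F}$ times its mean on the torus of twice the radius. We conclude by applying the pointwise bound on this torus. ∎

Set

$$k_n=\frac{\log n}{\log\log n},\qquad R_n=\sqrt{k_n}.$$

Note that $e^{Ck_n}=n^{o(1)}$, and that $k!=n^{c+o(1)}$ whenever $k\sim ck_n$ with $c>0$.

Let $\widehat P\in\mathcal P_K$ minimize $Q\mapsto\|\widehat\Phi-\Phi_Q\|_{F,C_0R_n}$ to within $1/N$. A measurable choice is obtained by searching a countable set that is dense for this seminorm. Denote by $P_\Lambda$ the law of the patch $X_\Lambda$, and by $\mathcal N_\varsigma$ the centered Gaussian density with covariance $\varsigma^2\mathrm{Id}$.

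We shall use a standard consequence of the Hermite expansion (see [4, 18]). If $\mu$ and $\mu'$ are compactly supported laws on a Euclidean space, and $\Delta_\nu$ is the difference of their moments of multi-index $\nu$, of total degree $|\nu|$, then

$$\int\frac{(\mu*\mathcal N_\varsigma-\mu'*\mathcal N_\varsigma)^2}{\mathcal N_\varsigma}=\sum_\nu\frac{\Delta_\nu^2}{\varsigma^{2|\nu|}\,\nu!}. \tag{10}$$

**Theorem 7** *Fix $K,m\ge1$. As $N\to+\infty$, the following hold uniformly in $P\in\mathcal P_K$.*

i) *For every fixed $\varsigma>0$,*
$$\mathsf E\int\frac{(\widehat P_\Lambda*\mathcal N_\varsigma-P_\Lambda*\mathcal N_\varsigma)^2}{\mathcal N_\varsigma}\le n^{-1+o(1)}.$$

ii) *With the supremum taken over all $1$-Lipschitz functions $\psi$ on $[0,1]^\Lambda$,*
$$\mathsf E\sup_\psi\Big|\int\psi\,d(\widehat P_\Lambda-P_\Lambda)\Big|\le C\,\frac{\log\log n}{\log n}.$$

*Proof.* By the definition of $\widehat P$,

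$$\|\Phi_{\widehat P}-\Phi_P\|_{F,C_0R_n}\le2\|\widehat\Phi-\Phi_P\|_{F,C_0R_n}+1/N.$$

Theorem 5 and Lemma 6 then show that $\Delta=\|\Phi_{\widehat P}-\Phi_P\|_{\mathbb C^\Lambda,R_n}$ satisfies $\mathsf E\Delta^2\le e^{Ck_n}/n$.

Let $\Delta_\nu$ be the moment differences of $\widehat P_\Lambda$ and $P_\Lambda$. If $|\nu|\le k_n$, then $\nu!\le R_n^{2|\nu|}$. Cauchy's inequality on the polydisc of radius $R_n/m^2$ thus gives

$$|\Delta_\nu|\le\nu!\,(m^2/R_n)^{|\nu|}\Delta\le\sqrt{\nu!}\;m^{2|\nu|}\Delta.$$

If $|\nu|>k_n$, we use $|\Delta_\nu|\le1$ and $\sum_{|\nu|=j}1/\nu!=m^{2j}/j!$. Hence

$$\mathsf E\sum_\nu\frac{\Delta_\nu^2}{\varsigma^{2|\nu|}\nu!}\le\frac{e^{Ck_n}}n+\sum_{j>k_n}\frac{(m/\varsigma)^{2j}}{j!}=n^{-1+o(1)}. \tag{11}$$

By (10), this is i).

Now fix $\epsilon\in\,]0,1[$ and let $k=\lfloor(1-\epsilon)k_n\rfloor$. Let $\Pi_k$ be the set of polynomials of total degree at most $k$ that are bounded by $1$ in modulus on $[0,1]^\Lambda$. Expansion in Chebyshev polynomials in each variable shows that their coefficients are bounded by $C^k$. The Cauchy–Schwarz inequality and (11) with $\varsigma=1$ give

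$$\mathsf E\sup_{g\in\Pi_k}\Big|\int g\,d(\widehat P_\Lambda-P_\Lambda)\Big|^2\le C^k\,k!\,n^{-1+o(1)}=n^{-\epsilon+o(1)}. \tag{12}$$

By Jackson's theorem, every $1$-Lipschitz $\psi$ with $\psi(0)=0$ is uniformly within $C/k$ of an element of $C\Pi_k$. Taking $\epsilon=1/2$ proves ii). ∎

By the Cauchy–Schwarz inequality, item i) gives the rate $n^{-1/2+o(1)}$ for the mean of any polynomially bounded function of an *unblurred* noisy patch. This includes the gradient energy of $X$, and the Stein correlations used in the example of [5] with $X$ in place of $LX$. Item ii) includes both isotropic and anisotropic total variation.

We now determine the constant in the anisotropic case. Let $\mathcal E_k$ be the uniform distance on $[-1,1]$ from $|\cdot|$ to the polynomials of degree at most $k$. Bernstein [2] proved that $k\mathcal E_k$ tends to a limit $\beta$, whose value is $0.2801\ldots$ (see [4]).

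**Theorem 8** *Let $K\ge1$, and set*

$$\mathcal R_N(K)=\inf_{\widehat\tau}\sup_{P\in\mathcal P_K}\mathsf E|\widehat\tau-\tau(P)|,$$

*where the infimum is over all estimators based on $Y_W$. For every $h$ and $\sigma$ as in Assumption 1,*

$$\frac K{K+2}\,2\beta\le\liminf_{N\to+\infty}k_n\mathcal R_N(K)\le\limsup_{N\to+\infty}k_n\mathcal R_N(K)\le2\beta. \tag{13}$$

*Moreover, one sequence of estimators, not depending on $K$, attains the upper bound for every $K$.*

*Proof of the upper bound.* Take $m=2$ and $k=\lfloor(1-\epsilon)k_n\rfloor$, and let $\psi_k$ be the best approximation of $|\cdot|$ of degree at most $k$. Define

$$\widehat\tau=\int\big(\psi_k((D_1x)_0)+\psi_k((D_2x)_0)\big)\,\widehat P(dx). \tag{14}$$

By (12), $|\widehat\tau-\tau(P)|$ is at most $2\mathcal E_k$ plus a variable whose second moment is at most $n^{-\epsilon+o(1)}$. Letting $\epsilon\downarrow0$ gives the upper bound.

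Thus, for each integer $j\ge1$, there are estimators whose risk on $\mathcal P_j$ is at most $(2\beta+1/j)/k_n$ for all $N\ge N_j$. We may take $(N_j)$ strictly increasing. Use the $j$th estimator when $N_j\le N<N_{j+1}$. Since the classes $\mathcal P_j$ increase, this proves the last assertion.

*Proof of the lower bound.* We construct two laws in $\mathcal P_K$ that cannot be told apart. Neighboring finite differences share pixels, so the least favorable laws of [4] cannot be assigned to them independently. We assign independent increments to a phase instead.

*Step 1: increments.* Let $g(u)=|\sin(u/2)|$ on $\mathbb R/2\pi\mathbb Z$. Even trigonometric polynomials of degree $q$ are polynomials of degree $q$ in $g^2$. Hence the distance from $g$ to the trigonometric polynomials of degree at most $q$ is $\mathcal E_{2q}$. By the Hahn–Banach theorem and symmetrization, there are even probability measures $\mu_\pm$ with the same Fourier coefficients up to order $q$ and such that

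$$\int g\,d(\mu_+-\mu_-)=2\mathcal E_{2q}.$$

For fixed $l\ge1$, the function $g^{2l+1}$ is of class $C^2$. Jackson's theorem gives

$$\int g^{2l+1}\,d(\mu_+-\mu_-)=O(q^{-2}). \tag{15}$$

Write $g=(1-g^2)g+g^3$, and subtract from the second factor of the first term its best approximation of degree $q-1$. Since $1-g^2$ has degree $1$, the integral against $\mu_+-\mu_-$ is unchanged. Therefore

$$2\mathcal E_{2q}\le\mathcal E_{2q-2}\int(1-g^2)\,d(\mu_++\mu_-)+O(q^{-2}).$$

As $\mathcal E_{2q}\sim\mathcal E_{2q-2}\sim\beta/(2q)$, both $\mu_\pm$ converge weakly to the point mass at $0$ when $q\to+\infty$.

*Step 2: a random patch.* Fix an integer $p\ge1$ and let $q\ge p$. Let $\Theta$ have as density the Fejér kernel of degree $p$ centered at $\pi/2$. Let $\xi_1,\dots,\xi_K,\xi'_1,\dots,\xi'_K$ be i.i.d. with law $\mu_\pm$, independent of $\Theta$. For $s\in\Gamma=\{0,\dots,K\}^2$, set

$$\theta_s=\Theta+\sum_{i\le s_1}\xi_i+\sum_{i\le s_2}\xi'_i,\qquad Z_s=\frac{1+\cos\theta_s}2.$$

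The density of each $\theta_s$ is a trigonometric polynomial of degree at most $p$, symmetric about $\pi/2$. It is the same for both signs.

The joint moments of $Z$ of total degree at most $k=2q-p$ are also the same for both signs. Indeed, they are combinations of terms $\mathsf E\exp(\mathrm i\sum_sj_s\theta_s)$ with integers $j_s$ such that $\sum_s|j_s|\le k$. Such a term vanishes if $|\sum_sj_s|>p$. Otherwise, each increment is multiplied by a partial sum of the $j_s$, whose modulus is at most $(k+p)/2=q$.

If $s'\in\Gamma$ follows $s\in\Gamma$ along either axis, then $\theta_{s'}=\theta_s+\xi$, with $\xi$ of law $\mu_\pm$ and independent of $\theta_s$. Hence

$$\mathsf E_\pm|Z_{s'}-Z_s|=\int g\,\omega_s\,d\mu_\pm,\qquad\omega_s(u)=\mathsf E|\sin(\theta_s+u/2)|.$$

The function $\omega_s$ is an even trigonometric polynomial of degree at most $p$, bounded by $1$. It is thus a polynomial in $g^2$ whose coefficients are bounded in terms of $p$. By Step 1, its constant term $\omega_s(0)$ tends to $c_p=\mathsf E|\sin\Theta|$ as $q\to+\infty$. By (15),

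$$\mathsf E_+|Z_{s'}-Z_s|-\mathsf E_-|Z_{s'}-Z_s|=\frac{2\beta c_p+o(1)}k. \tag{16}$$

*Step 3: a stationary field.* We use a discrete form of Matheron's dead leaves model (see [3]). Attach to the sites $t\in\mathbb Z^2$ independent uniform marks $V_t$ and independent copies $Z^t$ of $Z$. Let $t(s)$ be the site of largest mark in $s-\Gamma$, and set

$$X_s=Z^{t(s)}_{s-t(s)}.$$

The resulting laws $P_\pm$ belong to $\mathcal P_K$.

Two adjacent pixels use the same patch exactly when the largest mark in the union of their two squares lies in the intersection. This has probability $K/(K+2)$. Otherwise, given the marks, they are independent, with laws that do not depend on the sign. Adding the two directions, we obtain from (16)

$$\tau(P_+)-\tau(P_-)=\frac K{K+2}\cdot\frac{4\beta c_p+o(1)}k. \tag{17}$$

*Step 4: indistinguishability.* Define $\lambda_s\ge0$ by $\lambda_s^2=\sigma^{-2}\|h\|_1\sum_{t\in W}|h_{t-s}|$. Then $\lambda_s\le C$ and $\sum_s\lambda_s^2\le Cn$. Consider the observations $O_s=\lambda_sX_s+G_s$, where $G$ is standard white Gaussian noise.

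The vector $(\sum_{s:\lambda_s>0}h_{t-s}O_s/\lambda_s)_{t\in W}$ equals $(LX)_W$ plus an independent centered Gaussian vector. The covariance of that vector is at most $\sigma^2\mathrm{Id}$, because the Cauchy–Schwarz inequality gives

$$\sum_{s:\lambda_s>0}\lambda_s^{-2}\Big(\sum_{t\in W}u_th_{t-s}\Big)^2\le\sigma^2\|u\|_2^2\qquad(u\in\mathbb R^W).$$

Thus $Y_W$ can be simulated from $O$ by adding independent noise. It suffices to compare the two laws of $(O,V)$.

Given the marks, the blocks $\Sigma_t=\{s\mid t(s)=t\}$ carry independent observations. Put $b_t=\sum_{s\in\Sigma_t}\lambda_s^2\le C$. After subtraction of their common mean, the two densities of $O_{\Sigma_t}$ are at least $e^{-b_t/2}\mathcal N_1$, by Jensen's inequality. By (10) and Step 2, their chi-square divergence is at most

$$4e^{b_t/2}\sum_{j>k}\frac{b_t^j}{j!}\le b_t\frac{C^k}{k!}.$$

The Kullback–Leibler divergence is bounded by the chi-square divergence and is additive over blocks. For the two laws of $(O,V)$, it is therefore at most $nC^k/k!$. This tends to $0$ if $q=\lceil(1+\epsilon)k_n/2\rceil$ with $\epsilon>0$ fixed.

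Pinsker's inequality and Le Cam's two-point bound now give

$$\mathcal R_N(K)\ge\tfrac12\big(\tau(P_+)-\tau(P_-)\big)(1-o(1)).$$

Insert (17), in which $k\sim(1+\epsilon)k_n$. Then let $\epsilon\downarrow0$ and $p\to+\infty$, so that $c_p\to1$. ∎

The lower bound also shows that the rate in Theorem 7 ii) is optimal for $m\ge2$. We do not determine the exact constant for a fixed $K$, but (13) shows that no admissible blur can change it by more than a factor $1+2/K$.

The estimator (14) yields a constraint set of the kind sought in [5]. Let $\mathrm{tv}(x)$ be $1/n$ times the sum of $|x_s-x_t|$ over adjacent pairs in $W$. On $\mathcal P_K$, we have $\mathsf E|\mathrm{tv}(X_W)-\tau(P)|^2\le C/n$. By (12), the closed convex set

$$S=\big\{x\in\mathbb R^W\mid\mathrm{tv}(x)\le\widehat\tau+2\mathcal E_k+n^{-\epsilon/4}\big\},\qquad k=\lfloor(1-\epsilon)k_n\rfloor,$$

contains the original image with probability tending to $1$, uniformly on $\mathcal P_K$.

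## 4. APPLICATION TO RESTORATION

We now ask when the data can replace the whole prior law. Let $\alpha\colon\{1,2,\dots\}\to\,]0,1]$ be nonincreasing. For an integer $c\ge1$, let $\mathcal M_\alpha^c$ be the set of stationary laws on $[0,1]^{\mathbb Z^2}$ such that

$$|\mathsf{Cov}(\psi(X_A),\psi'(X_{A'}))|\le c\,|A|\,|A'|\,\alpha(\operatorname{dist}(A,A')) \tag{18}$$

for all disjoint nonempty finite sets $A,A'$ and all measurable $\psi,\psi'$ with values in $[0,1]$. It suffices to test continuous functions, so $\mathcal M_\alpha^c$ is weakly compact. Set $\mathcal M_\alpha=\bigcup_c\mathcal M_\alpha^c$.

Every restoration $\widehat X$ based on $Y_W$, even one that uses $P$, has risk

$$\frac1n\sum_{t\in W}\mathsf E|\widehat X_t-X_t|^2=\mathrm{mmse}(P)+\frac1n\sum_{t\in W}\mathsf E|\widehat X_t-\mathsf E(X_t\mid Y)|^2, \tag{19}$$

where $\mathrm{mmse}(P)=\mathsf E|X_0-\mathsf E(X_0\mid Y)|^2$ is the Bayes error given the entire field $Y$. Call a sequence of restoration rules *universal* on a class if its risk tends to $\mathrm{mmse}(P)$ for every $P$ in the class.

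We shall need Levinson's theorem.

**Lemma 9** [10, Chapter VII] *Let $\mu$ be a finite complex measure on $\mathbb R$ such that*
$$\int_1^{+\infty}x^{-2}\log|\mu|([x,+\infty[)\,dx=-\infty.$$
*If the Fourier transform of $\mu$ vanishes on a nonempty open interval, then $\mu=0$.*

**Theorem 10** *Consider the condition*

$$\sum_{d\ge1}\frac{\log\alpha(d)}{d^2}=-\infty. \tag{20}$$

i) *If (20) holds, there are estimators of $P$ that converge weakly to $P$, in probability, for every $P\in\mathcal M_\alpha$. In particular, $\tau$ is consistently estimable on $\mathcal M_\alpha$. There is also a sequence of restoration rules that is universal on $\mathcal M_\alpha$. These procedures depend only on $h$, $\sigma$, and $\alpha$.*

ii) *If (20) fails and $\widehat h$ vanishes on a nonempty open set, then no estimator of $\tau$ is consistent on $\mathcal M_\alpha$, and no sequence of restoration rules is universal on $\mathcal M_\alpha$.*

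For instance, $\alpha(d)=\exp(-d/\log(d+2))$ satisfies (20), and its class contains all fields that satisfy (18) with an exponential rate. One procedure therefore serves all of them. The rate $\exp(-d/\log^2(d+8))$ falls under ii).

*Proof of i). Identification.* Suppose that $P,Q\in\mathcal M_\alpha$ give the same law of $Y$. By (3), the left side of (6) is the same under $P$ and $Q$. In particular, their means agree.

Fix $k\ge2$. Choose $\gamma\in\,]0,\rho/(4k)]$ with $\gamma/\pi$ irrational, and set

$$\chi_s=\operatorname{sinc}^2(\gamma s_1)\operatorname{sinc}^2(\gamma s_2)>0. \tag{21}$$

For $d=(d_2,\dots,d_k)$, define

$$b(d)=(\kappa_P-\kappa_Q)(X_0,X_{d_2},\dots,X_{d_k})\prod_{j\ge2}\chi_{d_j}.$$

This array is summable. Taking $f^j_s=\chi_se^{-\mathrm i\omega_j\cdot s}$ with $|\omega_j|\le\rho/(2k)$ in (6) shows that $\widehat b$ vanishes on a cube around the origin of $\mathbb R^{2(k-1)}$.

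If $D=\max_j|d_j|\ge1$, split the sites into two groups at distance at least $D/k$. By (18), each moment in the moment–cumulant formula factors across the groups up to an error $O(\alpha(\lceil D/k\rceil))$. Exact factorization would make the cumulant zero. Therefore

$$\sum_{\max_j|d_j|\ge x}|b(d)|=O\big(\alpha(\lceil x/k\rceil)\big)\qquad(x\ge1).$$

By (20), Lemma 9 applies to $\widehat b$ as a function of any one real variable, the others being fixed. Applying it to each variable in turn gives $\widehat b=0$. All the cumulants of $P$ and $Q$ thus agree. Since the fields are bounded, $P=Q$.

*Estimation.* Fix $c$. Enumerate the finitely supported rational filters as $(w^j)_{j\ge1}$, and set $u_j(P)=\mathsf E\exp(\mathrm i\langle w^j,Y\rangle)$. Each $u_j$ is weakly continuous because $h\in\ell^1$. By identification, $\sum_j2^{-j}|u_j(P)-u_j(Q)|$ is a continuous metric on the compact set $\mathcal M_\alpha^c$. It therefore induces the weak topology.

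Let $\widehat u_j$ be the average of $\exp(\mathrm i\langle w^j,Y\rangle)$ over the translates of $w^j$ that fit in $W$, or $0$ if there are none. Truncating $L^*w^j$ to a large finite set changes each summand by a uniformly small amount. After truncation, the covariance of distant summands tends to $0$ uniformly on $\mathcal M_\alpha^c$, by (18) and because (20) forces $\alpha\to0$. Hence $\widehat u_j\to u_j(P)$ in $L^2$, uniformly on $\mathcal M_\alpha^c$.

Let $\widehat P^c$ minimize $\sum_j2^{-j}|\widehat u_j-u_j(Q)|$ to within $1/N$ over a countable dense subset of $\mathcal M_\alpha^c$. This estimator is uniformly consistent on $\mathcal M_\alpha^c$.

*Restoration.* Let $B_c=\{s\mid|s|\le c\}$ and

$$\psi_c(Q,y)=\frac{\int x_0\exp\big(-\|y-(Lx)_{B_c}\|_2^2/(2\sigma^2)\big)\,Q(dx)}{\int\exp\big(-\|y-(Lx)_{B_c}\|_2^2/(2\sigma^2)\big)\,Q(dx)}.$$

This is the mean of $X_0$ given $Y_{B_c}=y$ under $Q$. It takes values in $[0,1]$ and is jointly continuous, hence uniformly continuous when $Q\in\mathcal M_\alpha^c$ and $y$ stays in a compact set. The vectors $Y_{t+B_c}$ are tight, uniformly in $t$ and $P$.

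Set $\widehat X_t=\psi_c(\widehat P^c,Y_{t+B_c})$ if $t+B_c\subset W$, and $\widehat X_t=0$ otherwise. By the preceding observations, there is an $N_c$ such that, for $N\ge N_c$ and all $P\in\mathcal M_\alpha^c$, the risk is at most

$$\mathsf E|X_0-\mathsf E(X_0\mid Y_{B_c})|^2+1/c. \tag{22}$$

We may also require that the expected distance from $\widehat P^c$ to $P$, in a fixed bounded metric for weak convergence, be at most $1/c$, and that $(N_c)$ be strictly increasing. Use the procedures of index $c$ when $N_c\le N<N_{c+1}$. Each $P\in\mathcal M_\alpha$ belongs to $\mathcal M_\alpha^c$ for all large $c$, and (22) tends to $\mathrm{mmse}(P)$ by martingale convergence. This proves i).

*Proof of ii).* We first construct a rapidly decaying pattern that the blur erases, by Ingham's product [8]. Let $d_j=\min\{d\mid\alpha(d)\le e^{-j}\}$ for $j\ge1$, omitting the indices for which this set is empty. Since (20) fails,

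$$\sum_j\frac1{d_j}\le\sum_j\sum_{d\ge d_j}\frac1{d^2}\le-\sum_d\frac{\log\alpha(d)}{d^2}<+\infty.$$

For $\gamma'>0$ small and $j_0$ large, the sequence

$$u(x)=\operatorname{sinc}^2(\gamma'x)\prod_{j\ge j_0}\operatorname{sinc}(2ex/d_j),\qquad x\in\mathbb Z,$$

has arbitrarily small spectrum. Each factor with $d_j\le2|x|$ has modulus at most $1/e$, so $|u(x)|\le C\alpha(2|x|)/x^2$ for $x\ne0$.

Choose $\omega$ such that $\widehat h$ vanishes near $\omega$, and hence near $-\omega$. Set $g_s=u(s_1)u(s_2)\cos(\omega\cdot s)$. If the spectrum of $u$ is small enough, then $g$ is real, even, and summable, with

$$g_0=1,\qquad h*g=0,\qquad\sum_{|s|\ge d/2}|g_s|\le C\alpha(d)\quad(d\ge1). \tag{23}$$

Let $\zeta$ be an i.i.d. field uniform on $[1/4,3/4]$, and let $\xi$ be an independent field of i.i.d. symmetric signs. With $\epsilon=1/(4+4\|g\|_1)$, define

$$X^\lambda=\zeta+\epsilon(\xi+\lambda\,g*\xi),\qquad\lambda\in\{-1,0,1\}.$$

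These fields are stationary, take values in $[0,1]$, and produce the same field $Y$. Let $P^\lambda$ be their laws.

We check that $P^\lambda\in\mathcal M_\alpha$. Let $d=\operatorname{dist}(A,A')$. Given $\xi$, the two variables in (18) are independent, so their covariance is that of their conditional means. The map $z\mapsto\mathsf E\psi(\zeta_A+z)$ is $2$-Lipschitz for the $\ell^1$ norm. Replacing $g$ by $g1_{\{|s|<d/2\}}$ makes the two conditional means independent. By (23), it changes them by at most $C|A|\alpha(d)$ and $C|A'|\alpha(d)$. This proves (18).

The function $z\mapsto\mathsf E|(D_i\zeta)_0+z|$ is strictly convex on $[-1/2,1/2]$, and $(D_i(g*\xi))_0$ has variance $\|D_ig\|_2^2>0$. Hence $\tau(P^1)+\tau(P^{-1})>2\tau(P^0)$. The three values of $\tau$ are not all equal, so no estimator of $\tau$ is consistent for all three laws.

Finally, suppose that a sequence of restoration rules is universal for $P^0$ and $P^1$. By (19) and the triangle inequality, $\mathsf E(X^1_0\mid Y)=\mathsf E(X^0_0\mid Y)$, that is, $\mathsf E(\langle g,\xi\rangle\mid Y)=0$. Take $\chi\in\mathcal B_\rho$ as in (21), and a real $w\in\ell^1$ with $L^*w=\chi$. Then $\langle w,Y\rangle$ is the sum of $\epsilon\langle\chi,\xi\rangle$ and a variable independent of $\xi$. For every real $z$,

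$$0=\frac{\mathsf E\big(\langle g,\xi\rangle e^{z\langle w,Y\rangle/\epsilon}\big)}{\mathsf E\,e^{z\langle w,Y\rangle/\epsilon}}=\sum_sg_s\tanh(z\chi_s).$$

All odd Taylor coefficients of $\tanh$ are nonzero, so $\sum_sg_s\chi_s^l=0$ for every odd $l$. Since $\chi_0=1$ and $0<\chi_s<1$ for $s\ne0$, letting $l\to+\infty$ gives $g_0=0$. This contradicts (23). ∎

Theorem 10 provides no rate of convergence. Whether the rate of Theorem 8 persists under exponential mixing remains open.
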